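# Convergence of HALS algorithm for nonnegative matrix factorization and its worst-case path length

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Hierarchical Alternating Least Squares (HALS) algorithm is a standard solver for Nonnegative Matrix Factorization (NMF). Sano, Migita and Takahashi gave a well-defined update rule for it, with a parameter $\delta>0$, and proved that the iterates have limit points, all of which are stationary. We show that the whole sequence converges, and that its length has an explicit bound valid for all data and all initial points. For an $M\times N$ matrix $X$ and $K$ components, the rank-one terms travel a total distance of at most $2^{O(K(M+N))}(\|X\|_{\mathrm F}+\sqrt\delta)$ after the first iteration. The bound also holds for $\delta=0$, so the original HALS algorithm converges up to scaling even when components tend to zero. We then construct data on which the path is exponentially long already for $K=2$. For each fixed $K\ge2$, the worst-case length on normalized $N\times N$ data is therefore $2^{\Theta(N)}$. The upper bound extends to nonnegative tensor factorization.

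**Keywords** Nonnegative matrix factorization · HALS algorithm · Whole-sequence convergence · Path length

## 1 Introduction

Nonnegative Matrix Factorization (NMF) reduces the dimension of nonnegative data by writing it approximately as a sum of a few nonnegative rank-one terms. For a nonzero matrix $X\in\mathbb R_+^{M\times N}$, one solves

$$
\text{minimize } f(W,H)=\tfrac12\|X-WH^{\mathrm T}\|_{\mathrm F}^2\quad\text{subject to } W\in\mathbb R_+^{M\times K},\ H\in\mathbb R_+^{N\times K}.\tag{1}
$$

This problem is NP-hard even for $K=2$ [15], and iterative methods aim at stationary points. One of the most popular is the Hierarchical Alternating Least Squares (HALS) algorithm [3, 4], which minimizes $f$ over one column at a time.

One group of results on HALS concerns subsequences. Kim et al. [12] studied limit points when no column vanishes. Sano, Migita and Takahashi [14] combined a proximal term with a normalization, and proved that the resulting rule is globally convergent in the sense of Zangwill. Hou et al. [10] proved unconditional subsequential convergence for Fast-HALS.

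A second group concerns the whole sequence and rests on the Kurdyka–Łojasiewicz (KL) inequality [1]. Xu and Yin [16] proved convergence of the original rule when all columns stay bounded and away from zero, and unconditional convergence of a modified rule. Hou et al. [10] simplified the whole-sequence analysis for Fast-HALS. Yang [17] recently obtained finite length without a boundedness assumption for a proximal linearized method with an added control potential. The lengths in KL arguments depend on constants attached to the particular objective function, and hence to $X$.

Path length has also been studied for gradient methods. Gupta et al. [8] gave bounds under convexity or linear convergence assumptions. Josz [11] gave bounds that are uniform over bounded sets of initial points, for a fixed function and small steps. D'Acunto and Kurdyka [5] gave explicit bounds for continuous gradient trajectories of polynomials in a bounded set.

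In this paper, we strengthen the main theorem of [14] without changing its algorithm.

1. The whole sequence converges to a stationary point. Its length after the first iteration has an explicit bound that involves $X$ only through its size and norm, and does not involve the initial point (Theorem 4).
2. The rank-one terms obey this bound without the proximal term as well. Up to scaling, this removes both the upper and the lower bounds on the columns assumed in [16].
3. For square matrices and each fixed $K\ge2$, the bound is optimal up to the base of the exponential (Theorem 5).

To our knowledge, neither a length bound of this kind nor a matching lower bound was known for HALS.

Section 2 fixes notation and Sect. 3 reviews the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats stopping conditions, Sect. 7 treats variants and tensors, and Sect. 8 concludes.

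## 2 Notations and definitions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $[\cdot]_+$ for the entrywise positive part. The vector of all ones is $\mathbf 1$. The notation $\xi\perp v$ means that $\xi\ge0$, $v\ge0$ and $\xi^{\mathrm T}v=0$. With $w_k$ and $h_k$ the columns of $W$ and $H$, put

$$T_k=w_kh_k^{\mathrm T},\qquad E=X-\sum_kT_k,\qquad R_k=E+T_k.$$

The partial gradients of $f$ are $\nabla_{w_k}f=-Eh_k$ and $\nabla_{h_k}f=-E^{\mathrm T}w_k$. The set $\mathcal S$ of stationary points of (1) is defined by

$$-Eh_k\perp w_k,\qquad -E^{\mathrm T}w_k\perp h_k\qquad(k=1,\dots,K).\tag{2}$$

These conditions are preserved when $(w_k,h_k)$ is replaced by $(\alpha w_k,h_k/\alpha)$ with $\alpha>0$, and when a pair with $T_k=0$ is replaced by $(0,0)$.

The projected gradient $G^{\mathrm W}$ has entries $(\nabla_Wf)_{ik}$ where $W_{ik}>0$, and $\min\{0,(\nabla_Wf)_{ik}\}$ where $W_{ik}=0$. The matrix $G^{\mathrm H}$ is defined likewise.

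**Definition 1 (Global Convergence)** An algorithm is globally convergent in the sense of Zangwill if each sequence it generates has a limit point and has no limit point outside $\mathcal S$.

**Definition 2 (Balanced Form)** The balanced form of $(W,H)$ is obtained by rescaling each pair with $T_k\neq0$ so that $\|w_k\|=\|h_k\|$, and setting the other pairs to $(0,0)$.

We use Sard's theorem and two standard facts of real algebraic geometry [2]. Connected components of semialgebraic sets are path-connected. The number of nondegenerate solutions of a square polynomial system is at most the product of the degrees (Bézout's bound). We also need the following result.

**Theorem 1** (Milnor [13]) *The zero set in $\mathbb R^j$ of a polynomial of degree at most $k$ has at most $k(2k-1)^{j-1}$ connected components.*

## 3 HALS algorithm

The original HALS algorithm performs, for $k=1,\dots,K$ in turn,

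$$w_k\leftarrow[R_kh_k]_+/\|h_k\|^2,\qquad h_k\leftarrow[R_k^{\mathrm T}w_k]_+/\|w_k\|^2.\tag{3}$$

**Theorem 2** (Xu and Yin [16]) *If all columns generated by (3) are uniformly bounded and bounded away from zero, then the iterates converge to a point of $\mathcal S$.*

The rule of [14] consists of two kinds of steps, which we define for every $\delta\ge0$.

**W-step on $k$.** Compute

$$\tilde w=\frac{[R_kh_k+\delta w_k]_+}{\|h_k\|^2+\delta},\tag{4}$$

with $\tilde w=0$ if the denominator is zero. Set $h_k\leftarrow\|\tilde w\|h_k$. If $\tilde w\ne0$, set $w_k\leftarrow\tilde w/\|\tilde w\|$. Otherwise *restart*, that is, let $w_k$ be any nonnegative unit vector.

**H-step on $k$.** Set $h_k\leftarrow[R_k^{\mathrm T}w_k]_+$.

> **Algorithm 1** (one iteration). For $k=1,\dots,K$, perform a W-step on $k$ and then an H-step on $k$.

For $\delta>0$ this is Algorithm 1 of [14]. For $\delta=0$ it generates the same terms $T_k$ as (3) whenever (3) is defined, because rescaling a pair does not affect the terms produced by (3).

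**Theorem 3** (Sano et al. [14, Theorem 5]) *For $\delta>0$, Algorithm 1 is globally convergent in the sense of Zangwill.*

Theorem 3 allows the iterates to wander forever among stationary points, and Theorem 2 assumes a property of the unknown trajectory. Neither bounds the distance travelled.

## 4 Uniform length bound and convergence of the whole sequence

### 4.1 Main result

Call an iteration *admissible* if it consists of at most $B$ steps and, for every $k$, it contains steps on $k$, of which the first is a W-step and the last is an H-step. Thus $B\ge2K$, and Algorithm 1 is admissible with $B=2K$. The order of steps may change from one iteration to the next. A superscript $(t)$ denotes the value after $t$ iterations. Put

$$d_t=\sqrt{f^{(t)}-f^{(t+1)}},\qquad\rho=(K+2)\|X\|+\sqrt\delta,\qquad\Lambda=33B\cdot13^{K(M+N)}.$$

**Theorem 4** *For every $\delta\ge0$, every feasible initial point, every sequence of admissible iterations and every choice of restart vectors,*

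$$\sum_{t\ge1}d_t\le\Lambda\rho,\qquad\sum_{t\ge1}\sum_{k}\|T_k^{(t+1)}-T_k^{(t)}\|\le\sqrt{2B}\,\Lambda\rho.\tag{5}$$

*The second bound also holds with $h_k$ in place of $T_k$, and all limit points belong to $\mathcal S$. Moreover, the following statements hold.*

1. *If $\delta>0$, then $\sum_{t\ge1}\sum_k\|w_k^{(t+1)}-w_k^{(t)}\|\le2\sqrt{B/\delta}\,\Lambda\rho$, and $(W^{(t)},H^{(t)})$ converges to a point of $\mathcal S$.*
2. *If $\delta=0$, then $w_k^{(t)}$ converges whenever $\lim_t h_k^{(t)}\ne0$, and the balanced form of $(W^{(t)},H^{(t)})$ converges to a point of $\mathcal S$.*

### 4.2 Proof of Theorem 4

We first prove a descent inequality and a gradient estimate, as is usual in KL arguments [1]. We measure descent in the terms $T_k$ and the gradient in the normalized factors. With this choice, no estimate involves division by a column norm.

**Lemma 1** *A step that changes $T_k$ by $\Delta T_k$ decreases $f$ by at least $\frac12\|\Delta T_k\|^2$. A W-step decreases $f$ by at least $\frac12\|\Delta T_k\|^2+\delta\|\tilde w-w_k\|^2$.*

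*Proof* The vector (4) minimizes $\frac12\|R_k-xh_k^{\mathrm T}\|^2+\frac\delta2\|x-w_k\|^2$ over $x\ge0$. The Hessian of this function is $(\|h_k\|^2+\delta)I$. Hence its value at $w_k$ exceeds its value at $\tilde w$ by at least $\frac12(\|h_k\|^2+\delta)\|\tilde w-w_k\|^2$. The claim follows because the new term is $\tilde wh_k^{\mathrm T}$. In an H-step $\|w_k\|=1$, and the same argument applies without the proximal term. □

By Lemma 1 and the Cauchy–Schwarz inequality, the sum $\ell_t$ of $\|\Delta T_k\|$ over all steps between iterates $t$ and $t+1$ satisfies

$$\ell_t\le\sqrt{2B}\,d_t.\tag{6}$$

**Lemma 2** *From the end of the first iteration on, $\|w_k\|=1$, $\|h_k\|\le\rho$ and $\|E\|\le\rho$ after every step. Also, $d_t+\sqrt\delta\le\rho$ for $t\ge1$.*

*Proof* Since $R_k\le X$ entrywise, an H-step gives $0\le h_k\le X^{\mathrm T}w_k$. Thus $\|T_k^{(1)}\|\le\|X\|$ and $\|E^{(1)}\|\le(K+1)\|X\|$. By Lemma 1, the last bound holds for all later residuals, and for $d_t$ with $t\ge1$. Finally, $0\le T_k\le X-E$ gives $\|h_k\|=\|T_k\|\le(K+2)\|X\|$. □

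**Lemma 3** *For $t\ge1$, the projected gradients at iterate $t+1$ satisfy $\|G^{\mathrm W}\|\le3B\rho d_t$ and $\|G^{\mathrm H}\|\le Bd_t$.*

*Proof* Fix $k$, and let $w^+,h^+,E^+$ be the values of $w_k,h_k,E$ at iterate $t+1$. Any two residuals within the iteration differ by at most $\ell_t$ in norm. If the gradient with respect to a column $v$ equals $\xi+e$ with $\xi\perp v$, then its projected gradient has norm at most $\|e\|$.

Let $E'$ be the residual just after the last H-step on $k$. Optimality gives $-E'^{\mathrm T}w^+\perp h^+$. Hence the $k$-th column of $G^{\mathrm H}$ has norm at most $\|(E^+-E')^{\mathrm T}w^+\|\le\ell_t$.

Let $(w,h)$ be the pair just before the last W-step on $k$. Let $\hat h=\|\tilde w\|h$ and $E''$ be the column $h_k$ and the residual just after that step. Optimality gives

$$\xi:=-E''h+\delta(\tilde w-w)\perp\tilde w.$$

Therefore $\|\tilde w\|\xi\perp w^+$, including in the case of a restart. We have

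$$-E^+h^+=\|\tilde w\|\xi-\delta\|\tilde w\|(\tilde w-w)+(E''\hat h-E^+h^+).$$

The unit vector $w^+$ does not change after this W-step, so $\|h^+-\hat h\|\le\ell_t$. By Lemma 2, the last term has norm at most $2\rho\ell_t$. By Lemmas 1 and 2,

$$\delta\|\tilde w\|\|\tilde w-w\|\le\delta\|\tilde w-w\|+\delta\|\tilde w-w\|^2\le(\sqrt\delta+d_t)d_t\le\rho d_t.$$

By (6), the $k$-th columns of $G^{\mathrm W}$ and $G^{\mathrm H}$ have norms at most $3\rho\sqrt{2B}\,d_t$ and $\sqrt{2B}\,d_t$. Summing their squares over $k$ and using $2K\le B$ proves the lemma. □

We next prove three lemmas on polynomials, which take the place of the KL inequality. Let $F$ be a polynomial of degree at most $D$ on $\mathbb R^n$, where $D\ge3$, and put $\beta=(4D-3)^n$. For $z\in\mathcal Q=[0,1]^n$ and $r\in\mathbb R$, define

$$g(z)=\Big(\sum_{i:\,0<z_i<1}\partial_iF(z)^2\Big)^{1/2},\qquad\mu(r)=\min\{g(z)\mid z\in\mathcal Q,\ F(z)=r\},$$

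with $\mu(r)=\infty$ outside $F(\mathcal Q)$. The function $g$ is lower semicontinuous. Hence the minimum exists, and

$$V(\varepsilon)=\{r\mid\mu(r)\le\varepsilon\}=F(\{z\in\mathcal Q\mid g(z)\le\varepsilon\})$$

is compact. Such sets of near-critical values were studied by Yomdin [18].

The cube has $\binom nj2^{n-j}$ relatively open faces of dimension $j$. We identify such a face $\Phi$ with $(0,1)^j$. We write $F_\Phi$ for the polynomial on $\mathbb R^j$ obtained by freezing the other coordinates, and put $G_\Phi=\|\nabla F_\Phi\|^2$. Then $g^2=G_\Phi$ on $\Phi$, and $g^2\le G_\Phi$ on its closure.

**Lemma 4** *For $\varepsilon>0$, the set $V(\varepsilon)$ is a disjoint union of at most $\beta$ closed intervals.*

*Proof* It suffices to bound the number of connected components of $\{g\le\varepsilon\}$. Let $\mathcal C$ be one, and let $\Phi$ be a face of least dimension $j$ that meets it. If $j=0$, then $\mathcal C$ contains a vertex.

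If $j\ge1$, let $\mathcal A$ be the component of $\{y\in\mathbb R^j\mid G_\Phi(y)\le\varepsilon^2\}$ through a point of $\mathcal C\cap\Phi$. A path in $\mathcal A$ from this point cannot leave $\Phi$, because its first exit point would be a point of $\mathcal C$ in a face of smaller dimension. Hence $\mathcal A\subseteq\mathcal C\cap\Phi$, and $\mathcal A$ is compact. At a boundary point of $\mathcal A$ we have $G_\Phi=\varepsilon^2$. The component of $\{G_\Phi=\varepsilon^2\}$ through that point lies in $\mathcal A$, and so in $\mathcal C$.

By Theorem 1, $\{G_\Phi=\varepsilon^2\}$ has at most $(4D-5)^j$ components. The number of sets $\mathcal C$ is therefore at most $\sum_j\binom nj2^{n-j}(4D-5)^j=\beta$. □

The next lemma adapts to the cube the idea of D'Acunto and Kurdyka [5], who bound the length of the curve along which the gradient is smallest on each level set.

**Lemma 5** $\displaystyle\int_{\mathbb R}\frac{dr}{\mu(r)}\le\beta$.

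*Proof* For a face $\Phi$ of dimension $j\ge1$, define $\Psi_\Phi:\mathbb R^{j+1}\to\mathbb R^j$ by

$$\Psi_\Phi(y,\lambda)=\lambda\nabla F_\Phi(y)-\nabla G_\Phi(y).$$

Its components have degree at most $2D-3$. By Sard's theorem, there are arbitrarily small $c\in\mathbb R^n$ such that, for every such $\Phi$, the corresponding subvector $c_\Phi$ is a regular value of $\Psi_\Phi$. For such a $c$, the set

$$\Gamma_\Phi=\{(y,\lambda)\in(0,1)^j\times\mathbb R\mid\Psi_\Phi(y,\lambda)=c_\Phi,\ \nabla F_\Phi(y)\ne0\}$$

is a smooth one-dimensional manifold, possibly empty.

Almost every $a\in(0,1)$ is a regular value of the coordinate $y_i$ on $\Gamma_\Phi$. The points of $\Gamma_\Phi$ with $y_i=a$ are then nondegenerate solutions of a square system, so there are at most $(2D-3)^j$ of them. Thus $\int_{\Gamma_\Phi}|dy_i|\le(2D-3)^j$. Changing variables along the curve gives

$$\int_{\mathbb R}\ \sum_{(y,\lambda)\in\Gamma_\Phi,\ F_\Phi(y)=r}\frac{dr}{\|\nabla F_\Phi(y)\|}=\int_{\Gamma_\Phi}\frac{|dF_\Phi|}{\|\nabla F_\Phi\|}\le\sum_{i=1}^j\int_{\Gamma_\Phi}|dy_i|\le j(2D-3)^j.\tag{7}$$

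By Sard's theorem on each face, $\mu(r)>0$ for almost every $r\in F(\mathcal Q)$. For such an $r$, let $z$ minimize the lower semicontinuous function $g(z)^2+c^{\mathrm T}z$ on $\mathcal Q\cap\{F=r\}$. Then

$$0<g(z)^2\le\mu(r)^2+\|c\|_1.$$

In particular, the face $\Phi$ containing $z$ is not a vertex. The Lagrange multiplier rule on $\Phi$ gives a $\lambda$ with $(z,\lambda)\in\Gamma_\Phi$. Summing (7) over all faces, we obtain

$$\int_{F(\mathcal Q)}\frac{dr}{\sqrt{\mu(r)^2+\|c\|_1}}\le\sum_j\binom nj2^{n-j}j(2D-3)^j=n(2D-3)(2D-1)^{n-1}\le(4D-4)^n.$$

Letting $c\to0$ and applying Fatou's lemma completes the proof. □

The two lemmas together control a discrete sequence, even one that jumps over level sets and between faces.

**Lemma 6** *Let $a>0$ and $z_1,z_2,\ldots\in\mathcal Q$. Suppose that $F(z_t)-F(z_{t+1})=\sigma_t^2$ with $0\le\sigma_t\le1$, and that $g(z_{t+1})\le a\sigma_t$. Then $\sum_t\sigma_t\le(2+8a)\beta$.*

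*Proof* For $i\ge0$, put $\varepsilon_i=2^{-i}$ and $I_i=\{t\mid\varepsilon_i/2<\sigma_t\le\varepsilon_i\}$. The values $F(z_{t+1})$ with $t\in I_i$ lie in $V(a\varepsilon_i)$ and are more than $\varepsilon_i^2/4$ apart. By Lemma 4,

$$\#I_i\le\beta+4|V(a\varepsilon_i)|/\varepsilon_i^2,$$

where $|\cdot|$ denotes Lebesgue measure. Hence

$$\sum_t\sigma_t\le\sum_i\varepsilon_i\,\#I_i\le2\beta+4\int_{\mathbb R}\sum_{i:\,a\varepsilon_i\ge\mu(r)}\frac1{\varepsilon_i}\,dr\le2\beta+8a\int_{\mathbb R}\frac{dr}{\mu(r)}.$$

The claim follows from Lemma 5. □

*Proof of Theorem 4* Take $n=K(M+N)$, $z=(W,H/\rho)$ and $F(z)=f(W,H)/\rho^2$. Then $D=4$ and $\beta=13^n$. By Lemma 2, the iterates with $t\ge1$ lie in $\mathcal Q$, and $\sigma_t=d_t/\rho\le1$. By Lemma 3,

$$g(z_{t+1})^2\le\|G^{\mathrm W}\|^2/\rho^4+\|G^{\mathrm H}\|^2/\rho^2\le10B^2\sigma_t^2.$$

Lemma 6 with $a=4B$ gives the first bound in (5), and (6) gives the second.

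After the first iteration, every step satisfies $\|\Delta h_k\|\le\|\Delta T_k\|$. This is an equality for an H-step, and follows from $|\|\tilde w\|-1|\le\|\tilde w-w_k\|$ for a W-step. The bound for $h_k$ follows. In particular, $T_k^{(t)}$ and $h_k^{(t)}$ converge.

Since $d_t\to0$, the projected gradients tend to zero by Lemma 3. At a limit point, every partial derivative is therefore nonnegative, and those belonging to positive variables vanish. Thus all limit points lie in $\mathcal S$.

Let $\delta>0$. A W-step moves the unit vector $w_k$ by at most $2\|\tilde w-w_k\|$, whether or not it restarts. By Lemma 1, these movements sum to at most $2\sqrt{B/\delta}\,d_t$ between iterates $t\ge1$ and $t+1$. This proves Statement 1.

Let $\delta=0$. If $\lim h_k^{(t)}\ne0$, then $w_k=T_kh_k/\|h_k\|^2$ converges. Otherwise both balanced columns have norm $\|h_k^{(t)}\|^{1/2}\to0$. So the balanced form converges. Its limit is the balanced form of any limit point of the bounded sequence of iterates, and hence belongs to $\mathcal S$. □

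## 5 Exponential lower bound

### 5.1 Statement

For $K=1$ the path is short. Indeed, for $\delta>0$ and $t\ge1$, Algorithm 1 is the power method for $XX^{\mathrm T}+\delta I$, and $T_1=w_1w_1^{\mathrm T}X$. In an orthonormal eigenbasis, each nonzero coordinate of $w_1^{(t)}$ has constant sign and a modulus that is log-concave in $t$. Its total variation is at most $2$, so the path of $T_1$ has length at most $4M\|X\|$. A second component is enough to make the length exponential.

**Theorem 5** *There is an absolute constant $m_0$ with the following property. If $K\ge2$ and $\min\{M,N\}-K\ge m_0$, then there are a nonzero $X\in\mathbb R_+^{M\times N}$ and an initial point such that, for every $\delta\ge0$, Algorithm 1 satisfies*

$$\sum_{t\ge1}\big\|W^{(t+1)}H^{(t+1)\mathrm T}-W^{(t)}H^{(t)\mathrm T}\big\|\ge1.02^{\min\{M,N\}-K}\|X\|.$$

The left-hand side is at most the length bounded in (5). Replacing $(X,H,\delta)$ by $(\alpha X,\alpha H,\alpha^2\delta)$ only rescales a run. Hence, for fixed $K\ge2$ and $\delta\ge0$, the supremum of either length over all initial points and all $N\times N$ data with $\|X\|=1$ is $2^{\Theta(N)}$.

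### 5.2 Proof of Theorem 5

We first construct a quadratic function on an orthant that has a long winding valley. It encodes an iterated folding map, an idea borrowed from Nesterov's Chebyshev–Rosenbrock functions (see [9]).

Let $L\ge1$, $m=4L+2$ and $\eta=10^{-6}$. For $v=(c,s,a_1,b_1,\dots,a_{2L},b_{2L})\in\mathbb R_+^m$, put $x_0=s-2c$ and, for $1\le i\le2L$,

$$x_i=\begin{cases}c-a_i-b_i,&i\text{ odd},\\3a_i-\frac32c,&i\text{ even},\end{cases}\qquad r_i=a_i-b_i-x_{i-1}.$$

Define

$$\varphi(v)=\tfrac12(c-1)^2+\tfrac12\sum_ir_i^2+\sum_ia_ib_i-\eta(s-1),\qquad\mathcal P=\{v\ge0\mid s\le5,\ \varphi(v)\le\eta/2\}.$$

Let $v^0$ be given by $c=s=1$, $a_i=[x_{i-1}]_+$ and $b_i=[-x_{i-1}]_+$. Then $\varphi(v^0)=0$.

**Lemma 7** *On $\mathcal P$ we have $|c-1|\le0.003$, $s\ge\frac12$ and $\|v\|_\infty\le5$. Suppose that $v^0,v^1,\dots,v^{t_*}\in\mathcal P$, that consecutive points are at distance at most $0.01$, and that $s\ge4$ at the last point. Then there are $0=t_0<t_1<\dots<t_{2^L}=t_*$ with $\|v^{t_i}-v^{t_{i-1}}\|\ge\frac12$ for all $i$.*

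*Proof* On $\mathcal P$, the first three terms of $\varphi$ are nonnegative and sum to at most $\eta(s-\frac12)\le4.5\eta$. Thus $s\ge\frac12$, and each of $|c-1|$, $|r_i|$ and $\min\{a_i,b_i\}$ is at most $\nu=0.003$. It follows that

$$|a_i-[x_{i-1}]_+|\le2\nu,\qquad\big|a_i+b_i-|x_{i-1}|\big|\le3\nu.$$

Applying these inequalities at two consecutive indices gives

$$\Big|x_{2j+2}-\Big(3\big[1-|x_{2j}|\big]_+-\tfrac32\Big)\Big|\le19.5\nu<0.06.\tag{8}$$

Since $|x_0|\le3.01$, these estimates also give $\|v\|_\infty\le5$.

Call a time interval a *crossing* of $x_{2j}$ if $x_{2j}\le-1$ at one end and $x_{2j}\ge1$ at the other. The interval $[0,t_*]$ is a crossing of $x_0$. At both ends of a crossing of $x_{2j}$, (8) gives $x_{2j+2}\le-1$. Each linear form $x_{2j}$ has norm less than $4$, so $|x_{2j}|\le0.04$ at some intermediate time. At that time (8) gives $x_{2j+2}\ge1$.

Each crossing of $x_{2j}$ therefore splits into two crossings of $x_{2j+2}$. So $[0,t_*]$ splits into $2^L$ crossings of $x_{2L}$, and $v$ moves by at least $2/4$ across each. □

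**Lemma 8** *If $\nabla\varphi(v)+e\perp v$, then $\|e\|_\infty\ge\eta3^{-L}$.*

*Proof* Put $\varepsilon=\|e\|_\infty$ and $r_{2L+1}=0$. Let $\theta_i=|r_{i+1}|+\varepsilon$ for odd $i$, and $\theta_i=3|r_{i+1}|+\varepsilon$ for even $i$. The entries of $\nabla\varphi(v)+e$ belonging to $a_i$ and $b_i$ differ by at most $\theta_i$ from $r_i+b_i$ and $a_i-r_i$, respectively.

If $a_i>0$, the first entry vanishes, so $r_i\le\theta_i$. If $a_i=0$, nonnegativity of the second entry gives $r_i\le\theta_i$. The same two cases for $b_i$ give $r_i\ge-\theta_i$. Therefore $|r_{2j-1}|\le3|r_{2j+1}|+2\varepsilon$, and by induction $|r_1|\le(3^L-1)\varepsilon$. The entry belonging to $s$ gives $-r_1-\eta+\varepsilon\ge0$. Hence $\eta\le3^L\varepsilon$. □

We next embed $\varphi$ in (1) with $K=2$. The second component will fit a positive background, so that the first sees a residual with entries of both signs. Rank-one problems with signed data are known to be hard [6]. We use the scale

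$$\zeta=(5/9)^L.$$

The embedded valley has length at least of order $2^L\zeta$, which is exponentially large. The relative error in the stationarity conditions will be of order $\zeta^2$, which is exponentially smaller than the threshold of Lemma 8.

In the rest of this section, $O(\zeta^j)$ denotes a quantity whose norm is at most $\zeta^j$ times a fixed polynomial in $L$. We assume that $L$ exceeds a sufficiently large absolute constant.

Write $\varphi(v)=\frac12v^{\mathrm T}Av-c-\eta s+\frac12+\eta$ with $A$ symmetric. Let $1/\gamma$ be twice the largest absolute row sum of $A$. Then $\gamma\le\frac12$, and $1/\gamma$ grows at most linearly in $L$. The matrix $C_0=I-\gamma A$ has all its eigenvalues in $[\frac12,\frac32]$, and all entries of $C_0\mathbf 1$ lie in the same interval. Put

$$J=\big(I,\ -\tfrac1m\mathbf 1\big)\in\mathbb R^{m\times(m+1)},\qquad C=J^{\mathrm T}C_0J,\qquad\omega=8m^2.$$

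Let $o$ be the positive unit vector proportional to $(\frac1m\mathbf 1;1)$. Then $C$ is positive semidefinite, $\|C\|_2\le2$ and $Co=0$. All entries of $o$ are at least $1/(2m)$.

Let $z\in\mathbb R_+^{m+1}$ have the entry $\gamma$ in the position of $c$, the entry $\gamma\eta$ in the position of $s$, and zeros elsewhere. For $p=(v;\pi)\ge0$, direct expansion gives

$$\begin{aligned}\hat\varphi(p)&:=\tfrac12p^{\mathrm T}(I-C)p-z^{\mathrm T}p+\gamma(\tfrac12+\eta)\\&=\gamma\varphi(v)+\frac\pi m\mathbf 1^{\mathrm T}C_0v+\frac{\pi^2}2\Big(1-\frac{\mathbf 1^{\mathrm T}C_0\mathbf 1}{m^2}\Big)\ \ge\ \gamma\varphi(v)+\frac{\pi^2}4.\end{aligned}\tag{9}$$

With $p^0=(v^0;0)$, we choose the data and the initial terms as

$$X=\begin{pmatrix}1&\zeta z^{\mathrm T}\\\zeta z&\omega oo^{\mathrm T}+C\end{pmatrix},\qquad T_1^{(0)}=\begin{pmatrix}1\\\zeta p^0\end{pmatrix}\begin{pmatrix}1\\\zeta p^0\end{pmatrix}^{\mathrm T},\qquad T_2^{(0)}=\begin{pmatrix}0&0\\0&\omega oo^{\mathrm T}\end{pmatrix}.\tag{10}$$

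The columns of $W^{(0)}$ are taken to be unit vectors. The matrix $X$ has order $4L+4$, and it is nonnegative because $\omega o_io_j\ge2$.

Write a general pair of nonnegative matrices of rank at most one as

$$T_1=\begin{pmatrix}\lambda&\zeta q^{\mathrm T}\\\zeta p&Z\end{pmatrix},\qquad T_2=\begin{pmatrix}\lambda'&\zeta y'^{\mathrm T}\\\zeta y&\omega oo^{\mathrm T}+Y\end{pmatrix}=\begin{pmatrix}w_0\\w\end{pmatrix}\begin{pmatrix}h_0\\h\end{pmatrix}^{\mathrm T}.$$

Put $\bar p=(p+q)/2=(\bar v;\bar\pi)$, and let $\bar s$ be the $s$-entry of $\bar v$. Let $\mathcal N$ be the closed set of pairs satisfying

$$|\lambda-1|,\|Y\|\le\zeta,\quad\|y\|,\|y'\|\le1,\quad\|p\|_\infty,\|q\|_\infty\le6,\quad p_c,q_c\ge\tfrac34,\quad p_s,q_s\ge\tfrac14.\tag{11}$$

On $\mathcal N$ we have $p,q\ge z$. The rank conditions also give

$$Z=\zeta^2pq^{\mathrm T}/\lambda=O(\zeta^2),\qquad\lambda'=\zeta^2\|y\|\|y'\|/\|wh^{\mathrm T}\|\le\zeta^2.$$

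The subscript $\perp$ will denote the part of a vector orthogonal to $o$.

**Lemma 9** *Suppose that a pair in $\mathcal N$ satisfies $f\le f^{(0)}$ and $\bar s\le5$. Then all inequalities in (11) are strict, and*

$$\bar v\in\mathcal P,\qquad\|p+y-\bar p\|\le0.01,\qquad2(f^{(0)}-f)\le9\eta\zeta^2.$$

*Proof* We have

$$2f=(1-\lambda-\lambda')^2+\zeta^2\|p-z+y\|^2+\zeta^2\|q-z+y'\|^2+\|C-Y-Z\|^2.$$

The first term is $(1-\lambda)^2+O(\zeta^3)$. Since $p-z\ge0$ and $y\ge0$, we have $\|p-z+y\|^2\ge\|p-z\|^2+\|y\|^2$, and likewise for $q$.

Splitting $Y$ along $o$ and its orthogonal complement gives

$$\|Y\|^2\ge(o^{\mathrm T}h)^2\|w_\perp\|^2+(o^{\mathrm T}w)^2\|h_\perp\|^2\ge2(\omega-1)\|w_\perp\|\|h_\perp\|,$$

because $(o^{\mathrm T}w)(o^{\mathrm T}h)\ge\omega-1$. Thus $|\langle C,Y\rangle|=|w_\perp^{\mathrm T}Ch_\perp|\le\frac14\|Y\|^2$, and

$$\|C-Y-Z\|^2\ge\|C\|^2-2\zeta^2p^{\mathrm T}Cq+\tfrac12\|Y\|^2+O(\zeta^3).$$

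Since $C$ is positive semidefinite,

$$\|p-z\|^2+\|q-z\|^2-2p^{\mathrm T}Cq\ge4\hat\varphi(\bar p)+c_0+\tfrac12\|p-q\|^2,$$

where $c_0=2\|z\|^2-4\gamma(\frac12+\eta)$. At the initial point, $2f^{(0)}=\|C\|^2+\zeta^2c_0+O(\zeta^4)$. Combining these estimates with (9), and bounding an $O(\zeta)$ error by $\gamma\eta$, we obtain

$$0\ge2(f-f^{(0)})/\zeta^2\ge4\gamma\varphi(\bar v)+\Theta-\gamma\eta,\tag{12}$$

where

$$\Theta=\bar\pi^2+\tfrac12\|p-q\|^2+\|y\|^2+\|y'\|^2+\frac{(1-\lambda)^2}{\zeta^2}+\frac{\|Y\|^2}{2\zeta^2}.$$

Hence $\varphi(\bar v)\le\eta/4$, so $\bar v\in\mathcal P$. Also $\varphi(\bar v)\ge-4\eta$, because $\bar s\le5$. By (12), both $\Theta$ and $2(f^{(0)}-f)/\zeta^2$ are at most $17\gamma\eta\le9\eta$. In particular, each of $\bar\pi$, $\|p-\bar p\|$, $\|q-\bar p\|$, $\|y\|$, $\|y'\|$, $|1-\lambda|/\zeta$ and $\|Y\|/\zeta$ is less than $0.005$. Together with the first sentence of Lemma 7, this proves the remaining claims. □

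**Lemma 10** *No stationary point has its pair of terms in $\mathcal N$.*

*Proof* Suppose that one does. We first show that $w_0=h_0=0$. Scale the second pair so that $\|w\|=1$. From $(h^{\mathrm T}o)w=\omega o+Yo$ we get $w=o+O(\zeta)$, so all entries of $w$ are at least $1/(4m)$. Also $w_0=\zeta\|y'\|/\|h\|\le\zeta$. Since $p_c-z_c\ge\frac14$,

$$\frac{\partial f}{\partial h_0}=-w_0(1-\lambda-\lambda')+\zeta w^{\mathrm T}(p-z+y)\ge\frac\zeta{16m}+O(\zeta^2)>0.$$

Hence $h_0=0$. Transposing the argument shows that $h>0$ and $w_0=0$. Thus $y=y'=0$ and $\lambda'=0$.

We next improve the bounds on $\lambda$ and $Y$. As $\lambda>0$, (2) implies that the first entry of $E^{\mathrm T}(\lambda;\zeta p)$ vanishes. This reads $\lambda(1-\lambda)=\zeta^2p^{\mathrm T}(p-z)$, so $\lambda=1+O(\zeta^2)$.

Put $\sigma=\|h\|\ge3$ and $u=h/\sigma$. Since $w$ and $u$ are positive, (2) gives

$$(\omega oo^{\mathrm T}+C-Z)u=\sigma w,\qquad(\omega oo^{\mathrm T}+C-Z)^{\mathrm T}w=\sigma u.$$

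Projecting orthogonally to $o$ yields $3\|w_\perp\|\le2\|u_\perp\|+\|Z\|$ and $3\|u_\perp\|\le2\|w_\perp\|+\|Z\|$. So $w$ and $u$ both equal $o+O(\zeta^2)$. The same equations then give $\sigma=\omega+O(\zeta^2)$, and hence $Y=O(\zeta^2)$.

The last $m+1$ entries of $-E(\lambda;\zeta q)/\zeta$ form the vector

$$\xi=\lambda(p-z)-(C-Y-Z)q=p-z-Cq+O(\zeta^2),$$

and (2) gives $\xi\perp p$. Symmetrically, $\xi'\perp q$ for a vector $\xi'=q-z-Cp+O(\zeta^2)$. Therefore

$$0\ge(\xi-\xi')^{\mathrm T}(p-q)=(p-q)^{\mathrm T}(I+C)(p-q)+O(\zeta^2)\|p-q\|.$$

It follows that $p-q=O(\zeta^2)$ and $\xi=\nabla\hat\varphi(p)+O(\zeta^2)$.

Write $p=(v;\pi)$. By (9), the last entry of $\nabla\hat\varphi(p)$ is at least $p_c/(2m)$. So the last entry of $\xi$ is positive, and $\pi=0$. The other entries of $\nabla\hat\varphi(p)$ then equal $\gamma\nabla\varphi(v)$, which gives $\nabla\varphi(v)+O(\zeta^2)\perp v$. Since $3^L\zeta^2=(25/27)^L$, this contradicts Lemma 8 for large $L$. □

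*Proof of Theorem 5* Run Algorithm 1 on (10), and join the pairs $(T_1,T_2)$ before and after each step by a segment. One factor of the changing term can be held fixed along the segment, so both terms remain nonnegative and of rank at most one. By Lemma 1 and convexity, any initial part of a segment with displacement $\Delta T$ decreases $f$ by at least $\frac12\|\Delta T\|^2$. In particular, $f\le f^{(0)}$ along the whole path.

The path starts in $\mathcal N$. By continuity and the strict inequalities in Lemma 9, it stays in $\mathcal N$ as long as $\bar s\le5$. It cannot stay there forever, by Theorem 4 and Lemma 10. Hence there is a first moment at which $\bar s=5$. Let $t_*$ be the last iterate at or before that moment.

Up to that moment, Lemma 9 shows that each step or partial step moves $T_1$ by at most $\sqrt{9\eta}\,\zeta=0.003\zeta$. An iteration contains two steps on $T_1$, so it moves $\bar v$ by at most $0.006$. Thus $\bar v^{(0)},\dots,\bar v^{(t_*)}$ satisfy the hypotheses of Lemma 7.

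The last $m+1$ entries of the first column of $WH^{\mathrm T}$ form the vector $\zeta(p+y)$, which is within $0.01\zeta$ of $\zeta\bar p$. Hence $WH^{\mathrm T}$ moves by at least $0.48\zeta$ across each of the $2^L$ intervals of Lemma 7. Discarding the first interval, we find that its length between iterates $1$ and $t_*$ is at least

$$0.48(2^L-1)\zeta\ge\tfrac14(10/9)^L.$$

For general $M,N,K$, take the largest $L$ with $4L+4\le\min\{M,N\}-K+2$. Append to $X$ the diagonal block $K^{-1}I_{K-2}$, and pad with zero rows and columns. Let each additional component initially fit one new diagonal entry exactly. The original run has no restart up to $t_*$, because both terms are nonzero on $\mathcal N$. Up to that iterate, the additional terms therefore stay fixed and the first two evolve as before. The theorem follows because $\|X\|$ is bounded by a polynomial in $L$ and $(10/9)^{1/4}>1.02$. □

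## 6 Stopping conditions

Sano et al. [14, Theorems 6 and 7] proved finite termination under two stopping conditions, without bounding the number of iterations. Both conditions treat variables below a positive threshold as zero. Both are implied by $\psi\le\kappa$ for a suitable tolerance $\kappa>0$, where

$$\psi=\big(\|G^{\mathrm W}\|^2+\|G^{\mathrm H}\|^2\big)^{1/2}.$$

The next result removes the threshold and bounds the number of iterations.

**Theorem 6** *In the setting of Theorem 4, for every $\kappa>0$, at most $(3\rho+1)B\Lambda\rho/\kappa$ iterates with $t\ge2$ satisfy $\psi>\kappa$. For $M=N=2$ and $K=1$, the order $1/\kappa$ cannot be improved uniformly over data with $\|X\|\le\sqrt2$.*

*Proof* By Lemma 3 and (5), $\sum_{t\ge2}\psi^{(t)}\le(3\rho+1)B\Lambda\rho$. This gives the first claim.

For the second, let $\varepsilon=8\kappa<1$ and $X=\operatorname{diag}(1,\sqrt{1-\varepsilon})$. Start Algorithm 1 from $w=(1,1)^{\mathrm T}/\sqrt2$ and $h=X^{\mathrm T}w$. Write $w=(\cos\theta,\sin\theta)^{\mathrm T}$. Each iteration multiplies $\tan\theta$ by $1-\varepsilon/(1+\delta)$, so $\tan\theta\in[\frac12,1]$ for $t\le1/(2\varepsilon)$. The first entry of $\nabla_wf$ is then

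$$-\varepsilon\cos\theta\sin^2\theta\le-\varepsilon/(5\sqrt2)<-\kappa.$$

Thus $\psi^{(t)}>\kappa$ for all $t\le1/(16\kappa)$. □

## 7 Applicability to variants of HALS algorithm

Theorem 4 covers the order used in Fast-HALS [3], in which all W-steps precede all H-steps. It also covers reshuffling of the components, and the order used in accelerated HALS [7] with a bounded number of inner sweeps.

The extension to nonnegative tensor factorization was proposed as future work in [14]. Let $X\neq0$ be a nonnegative tensor of size $M_1\times\dots\times M_P$, where $P\ge3$. Consider $f=\frac12\|X-\sum_kT_k\|^2$ with nonnegative factors

$$T_k=w_k^1\otimes\dots\otimes w_k^{P-1}\otimes h_k,$$

and start from unit vectors $w_k^j$. For each $k$ in turn, perform a W-step in each mode $j<P$ and then an H-step.

In mode $j$, the W-step uses (4) with the mode-$j$ unfolding of $R_k$, and with the Kronecker product $h_k^{[j]}$ of all other factors in place of $h_k$. The scalar $\|\tilde w\|$ is absorbed into $h_k$. The H-step uses the unit vector $w_k^1\otimes\dots\otimes w_k^{P-1}$ in place of $w_k$. In the balanced form, all $P$ factors of a term have equal norm.

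**Theorem 7** *The conclusions of Theorem 4 hold for this algorithm, with each $w_k^j$ in place of $w_k$, with $B=PK$, and with*

$$\Lambda=41B(8P-3)^{K(M_1+\dots+M_P)}.$$

*Proof* Unfolding preserves norms, and $\|h_k^{[j]}\|=\|h_k\|$. Hence Lemmas 1 and 2 and inequality (6) hold with the same proofs.

After its W-step, the unit vector $w_k^j$ is fixed for the rest of the iteration. The subsequent change of $h_k^{[j]}$ therefore has the same norm as that of $T_k$, which is at most $\ell_t$. The proof of Lemma 3, applied to each unfolding, bounds the projected gradient by $3\rho\sqrt{2B}\,d_t$ for each $w_k^j$ and by $\sqrt{2B}\,d_t$ for each $h_k$.

In the variables $(w_k^j,h_k/\rho)$, the polynomial $f/\rho^2$ has degree $2P$, and

$$g(z_{t+1})^2\le18PKB\,(d_t/\rho)^2.$$

Lemma 6 with $a=5B$ and $D=2P$ gives (5). The remaining conclusions follow mode by mode as in the proof of Theorem 4, with balanced factors of norm $\|h_k\|^{1/P}$. □

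## 8 Conclusions

The update rule of Sano, Migita and Takahashi converges to a single stationary point for all data and all initial points, along a path whose length has an explicit uniform bound. The bound on the rank-one terms also holds without the proximal term, and it extends to tensors. For square matrices, the worst-case length is at most linear in the size when $K=1$ and $\delta>0$, and exponential for every fixed $K\ge2$.

Two questions remain open here. Our bounds do not determine how the exponent grows with $K$. Also, for $\delta=0$, we do not know whether the direction of a vanishing component, or the unnormalized factors in (3), must converge when no restart occurs.

## References

1. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
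2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Cichocki, A., Phan, A.H.: Fast local algorithms for large scale nonnegative matrix and tensor factorizations. IEICE Trans. Fundam. Electron. Commun. Comput. Sci. **92**(3), 708–721 (2009)
4. Cichocki, A., Zdunek, R., Amari, S.I.: Hierarchical ALS algorithms for nonnegative matrix and 3D tensor factorization. In: Independent Component Analysis and Signal Separation, pp. 169–176 (2007)
5. D'Acunto, D., Kurdyka, K.: Bounding the length of gradient trajectories. Ann. Polon. Math. **127**, 13–50 (2021)
6. Gillis, N., Glineur, F.: Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225 (2008)
7. Gillis, N., Glineur, F.: Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization. Neural Comput. **24**(4), 1085–1105 (2012)
8. Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. J. Mach. Learn. Res. **22**(68), 1–63 (2021)
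9. Gürbüzbalaban, M., Overton, M.L.: On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Anal. **75**(3), 1282–1289 (2012)
10. Hou, L., Chu, D., Liao, L.-Z.: Convergence of a fast hierarchical alternating least squares algorithm for nonnegative matrix factorization. IEEE Trans. Knowl. Data Eng. **36**(1), 77–89 (2024)
11. Josz, C.: Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. **202**, 355–383 (2023)
12. Kim, J., He, Y., Park, H.: Algorithms for nonnegative matrix and tensor factorizations: a unified view based on block coordinate descent framework. J. Glob. Optim. **58**(2), 285–319 (2014)
13. Milnor, J.: On the Betti numbers of real varieties. Proc. Am. Math. Soc. **15**, 275–280 (1964)
14. Sano, T., Migita, T., Takahashi, N.: A novel update rule of HALS algorithm for nonnegative matrix factorization and Zangwill's global convergence. J. Glob. Optim. **84**, 755–781 (2022)
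15. Vandaele, A.: Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874 (2026)
16. Xu, Y., Yin, W.: A globally convergent algorithm for nonconvex optimization based on block coordinate update. J. Sci. Comput. **72**, 700–734 (2017)
17. Yang, W.: Controlled block proximal linearized method for nonconvex and nonsmooth optimization. arXiv:2610.34390 (2026)
18. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
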